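# When Is Learning Fast Enough? WoLF Gradient Dynamics in Two-Action Games with Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Bowling and Veloso (2001) proved that gradient ascent converges in two-player, two-action games if each player learns faster when losing than when winning. Any ratio $\kappa>1$ between the two rates suffices. We ask what a larger ratio achieves when there are $n$ players with two actions each, keeping their assumptions of infinitesimal steps and known equilibrium strategies.

Suppose that all principal minors of the game's negated Jacobian are nonnegative at every strategy profile, and that the equilibrium is regular. We prove that a large enough ratio then gives convergence from every initial profile, at any prescribed exponential rate. A local form of the condition characterizes the regular equilibria that some ratio makes exponentially stable under every choice of payoff units.

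For $n$-player cyclic matching pennies, the equilibrium is locally exponentially stable exactly when $\kappa>\exp(\pi\cot(\pi/n))$. With three players this is also the threshold for global convergence. With four players, every ratio admits a periodic orbit in some asymmetric cyclic game.

## 1. Introduction

An agent that learns among other learners changes the problem that each of them faces. With two agents, the effect of a change comes straight back. With more, it may pass through a chain of learners, each adding a lag of its own. A technique that damps the oscillations of two learners may therefore fail for three. In this paper we study this issue for gradient ascent with a variable learning rate.

Singh, Kearns, and Mansour (2000) showed that infinitesimal gradient ascent (IGA) can cycle in two-player, two-action games. Bowling and Veloso (2001) removed the cycles with the "Win or Learn Fast" (WoLF) rule. A player learns slowly while its strategy earns more than its equilibrium strategy would, and quickly otherwise. Their proof follows arcs of ellipses in the plane. They later tested a related hill-climbing algorithm on three-player matching pennies, where convergence depended on the ratio of the rates (Bowling & Veloso, 2002; see also Bauer et al., 2024). That evidence is experimental, and it concerns a different algorithm.

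Three-player matching pennies is a standard obstacle to learning (Jordan, 1993; Hart & Mas-Colell, 2003). Leslie and Collins (2003) overcome it by placing the players on separate time scales, which yields convergence to a smoothed equilibrium. Another approach adds internal state to each learner (Shamma & Arslan, 2005; Toonsi & Shamma, 2023, 2025). This can locally stabilize broad classes of mixed equilibria, but it does not tell us what the WoLF rule itself can do.

We prove that WoLF with a large ratio converges globally in a class of two-action games defined by a condition on principal minors, provided that the equilibrium is regular. We also show in what sense the condition is necessary. We then compute the exact ratio needed for local stability in cyclic games. Section 2 reviews the algorithm and Section 3 introduces the class of games. Sections 4 and 5 contain the analysis, and Section 6 discusses its limits.

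## 2. Gradient Ascent with Many Players

### 2.1 Two-Action Games

There are $n\ge2$ players. Player $i$ selects its first action with probability $x_i\in[0,1]$ and has expected payoff $V_i(x)$, which is affine in each coordinate. Its gradient $g_i=\partial V_i/\partial x_i$ does not depend on $x_i$. The Jacobian $J(x)$ of $g$ therefore has zero diagonal.

The projected gradient $\hat g_i(x)$ is zero if $x_i=0$ and $g_i(x)<0$, or if $x_i=1$ and $g_i(x)>0$. Otherwise it equals $g_i(x)$. The Nash equilibria are the zeros of $\hat g$.

Fix an equilibrium $x^*$. Let $S$ be the set of players with $0<x_i^*<1$, and let $M$ be the principal submatrix of $J(x^*)$ indexed by $S$. The equilibrium is *regular* if $M$ is nonsingular (or $S$ is empty) and $g_i(x^*)\neq0$ for all $i\notin S$. Throughout, $z=x-x^*$ and $|\cdot|$ is the $\ell^1$ norm.

### 2.2 Learning using WoLF-IGA

Player $i$ is *winning* if $V_i(x)>V_i(x_i^*,x_{-i})$, that is, if $z_ig_i(x)>0$. Otherwise it is *losing*. Taking the slow rate to be $1$ and the fast rate to be $\kappa\ge1$, WoLF-IGA is

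$$
\dot x_i=\ell_i\,\hat g_i(x),\qquad
\ell_i=\begin{cases}1&\text{if } z_ig_i(x)>0,\\ \kappa&\text{otherwise.}\end{cases}
\tag{1}
$$

A *solution* is an absolutely continuous path in the cube that satisfies (1) almost everywhere. Solutions exist from every point. To see this, allow any $\ell_i\in[1,\kappa]$ when $z_ig_i=0$. The unprojected field is then bounded and upper semicontinuous with compact convex values, so the projected inclusion has a solution (Henry, 1973). Almost everywhere on $\{t:z_i(t)=0\}$ we have $\dot z_i=0$ and hence $\hat g_i=0$. The rate used at ties is thus immaterial. Our convergence statements apply to all solutions.

**Theorem 1 (Bowling & Veloso, 2001).** *If $n=2$ and $\kappa>1$, WoLF-IGA converges to a Nash equilibrium.*

We call $x^*$ *exponentially stable* if there are $C,\gamma>0$ such that $|z(t)|\le Ce^{-\gamma t}|z(0)|$ for all solutions starting near $x^*$. Constant learning rates never achieve this at an interior equilibrium, since the zero diagonal of $J$ makes their flow preserve volume.

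## 3. Negative Feedback and $P_0$ Games

A square matrix is a *$P_0$-matrix* if all its principal minors are nonnegative. We call a game a *$P_0$ game* if $-J(x)$ is a $P_0$-matrix for every $x$ in the cube. There are three natural sources of examples.

- **Games without positive feedback loops.** Suppose every cyclic product $J_{i_1i_2}J_{i_2i_3}\cdots J_{i_ki_1}$ over distinct players is nonpositive. Then every term in the permutation expansion of a principal minor of $-J$ is nonnegative. This connection is familiar from regulatory networks (Soulé, 2003).
- **Zero-sum polymatrix games.** Here $J$ is skew-symmetric.
- **An open set of games for every $n$.** Take $g_i=2\sum_{j<i}z_j-\sum_{j>i}z_j$ with $x^*$ interior. Each principal minor of $-J$ of order $k$ equals $(2^k+2(-1)^k)/3$, which is positive for $k\ge2$. Minors of order one vanish in every game, so all nearby games are also $P_0$ games.

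We will use two known facts. First, if $-M$ is a $P_0$-matrix and $D$ is diagonal with entries $d_i\ge0$, then

$$
\det(D-M)=\sum_{A}\det(-M_{AA})\prod_{i\notin A}d_i\ \ge\ \max\Big\{\det(-M),\ \prod_i d_i\Big\},
\tag{2}
$$

where $A$ ranges over all subsets of the indices.

Second, suppose that $F$ is smooth on a box and all principal minors of its Jacobian are positive there. Then any two distinct points $x,y$ of the box have a coordinate $i$ with

$$
(x_i-y_i)\big(F_i(x)-F_i(y)\big)>0
\tag{3}
$$

(Gale & Nikaido, 1965; Moré & Rheinboldt, 1973).

## 4. Analysis of WoLF-IGA with a Large Ratio

This section establishes two results.

**Theorem 2.** *Let $x^*$ be a regular equilibrium of a two-action $P_0$ game. For every $\gamma>0$ there is a $\kappa_0$, depending on the game and on $\gamma$, such that for $\kappa\ge\kappa_0$ every solution of (1) satisfies*

$$
|x(t)-x^*|\le 2e^{-\gamma t}\,|x(0)-x^*|\qquad\text{for all }t\ge0.
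\tag{4}
$$

**Theorem 3.** *Let $x^*$ be a regular equilibrium of any two-action game. The following are equivalent.*

1. *$-M$ is a $P_0$-matrix.*
2. *For every $\gamma>0$ and all sufficiently large $\kappa$, (4) holds for all solutions starting near enough to $x^*$.*
3. *However the players' payoffs are multiplied by positive constants, one constant per player, there is a $\kappa$ for which $x^*$ is exponentially stable.*

The proof of Theorem 2 has three parts. The distance that the players travel is bounded independently of $\kappa$. Away from $x^*$, some losing player is always moving. For large $\kappa$, these facts are compatible only if the trajectory collapses toward $x^*$ almost at once.

### 4.1 Travel is Bounded

Let $L>0$ be a Lipschitz constant for $g$ on the cube.

**Lemma 1.** *In any game and for any $\kappa$, solutions satisfy $\frac{d}{dt}|z_i|\le|g_i(x)-g_i(x^*)|$ almost everywhere. Consequently,*

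$$
|z(t)|\le e^{L(t-t')}|z(t')|\quad(t'\le t),\qquad \int_0^T|\dot z|\,dt\le 2e^{LT}|z(0)|.
$$

**Proof.** If $|z_i|$ has positive derivative, then player $i$ is winning and the derivative is $\operatorname{sign}(z_i)g_i(x)$. Since $x^*$ is an equilibrium, $z_ig_i(x^*)\le0$. This gives the first claim, and Grönwall's inequality gives the second.

The total increase of all the $|z_i|$ on $[0,T]$ is at most $\int_0^TL|z|\,dt\le(e^{LT}-1)|z(0)|$. Their total decrease exceeds their total increase by at most $|z(0)|$. Adding the two gives the last claim. ∎

### 4.2 Someone is Always Losing

Call player $i$ an *active loser* at $x$ if $z_ig_i(x)\le0$ and $\hat g_i(x)\ne0$.

**Lemma 2.** *(a) If $-M$ is a nonsingular $P_0$-matrix and $v\neq0$, then some $i$ has $v_i(Mv)_i\le0$ and $(Mv)_i\neq0$.*

*(b) Under the hypotheses of Theorem 2, there is an active loser at every $x\ne x^*$.*

**Proof.** (a) Otherwise $Mv=Dv$ for a nonnegative diagonal $D$, contradicting (2).

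(b) We use a regularization that is standard for complementarity problems (Facchinei & Pang, 2003). Suppose there is no active loser at $\bar x\neq x^*$. Put $d_i=g_i(\bar x)/(\bar x_i-x_i^*)>0$ if $\hat g_i(\bar x)\ne0$, and $d_i=0$ otherwise. Define

$$
f^\varepsilon(x)=g(x)-D(x-x^*)-\varepsilon(x-\bar x).
$$

Call $x$ a rest point of $f^\varepsilon$ if $f_i^\varepsilon(x)(y_i-x_i)\le0$ for all $i$ and all $y$ in the cube. By construction, $\bar x$ is a rest point for every $\varepsilon$.

We have $f^0(x^*)=g(x^*)$, and $M-D_{SS}$ is nonsingular by (2). Hold the coordinates outside $S$ at their equilibrium values. For small $\varepsilon>0$, the implicit function theorem gives a point $x'\ne\bar x$ near $x^*$ with $f_i^\varepsilon(x')=0$ for all $i\in S$. For $i\notin S$, the value $f_i^\varepsilon(x')$ keeps the strict sign of $g_i(x^*)$. So $x'$ is a second rest point, and

$$
(\bar x_i-x_i')\big(f_i^\varepsilon(\bar x)-f_i^\varepsilon(x')\big)\ge0\qquad\text{for all } i.
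$$

The Jacobian of $-f^\varepsilon$ is $D+\varepsilon I-J$, whose principal minors are positive by (2). This contradicts (3). ∎

### 4.3 Trajectories Collapse

**Lemma 3.** *Let $x^*$ be regular with $-M$ a $P_0$-matrix, and let $T>0$. Let $x^k$ be solutions with ratios $\kappa^{(k)}\to\infty$, and let $r_k=|z^k(0)|>0$. Suppose that $r_k\to0$, or that there is an active loser at every $x\ne x^*$. Then $|z^k(T)|/r_k\to0$.*

**Proof.** It suffices to show that every subsequence has a further subsequence with this property. Let $u^k=z^k/r_k$, and let $m^k(t)$ be the variation of $u^k$ on $[0,t]$. By Lemma 1 and Helly's selection theorem, we may assume that $r_k\to r$, and that $u^k\to u$ and $m^k\to m$ pointwise on $[0,T]$.

The function $m$ is monotone, so it has at most countably many discontinuities. Let $t_0\in(0,T)$ be a continuity point with $u(t_0)\neq0$. For $t\in I=[t_0-h,t_0+h]$,

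$$
|u^k(t)-u(t_0)|\le|u^k(t_0)-u(t_0)|+m^k(t_0+h)-m^k(t_0-h).
$$

Thus, by taking $h$ small and then $k$ large, we can keep $u^k$ as close as we like to $u(t_0)$ throughout $I$.

We claim that there are a player $i$, a sign $\sigma$, and a constant $c>0$ such that, for small $h$ and large $k$,

$$
\sigma u_i(t_0)\le0\qquad\text{and}\qquad \sigma\hat g_i(x^k(t))/r_k\ge c\quad\text{on } I.
\tag{5}
$$

If $r>0$, take an active loser at $x^*+ru(t_0)$ and let $\sigma$ be the sign of its gradient. The function $\hat g_i$ is continuous wherever it is nonzero, so (5) follows.

If $r=0$, Lemma 1 keeps $x^k$ within $O(r_k)$ of $x^*$ on $[0,T]$. Each player outside $S$ moves toward its equilibrium action at a speed bounded below, arrives in time $O(r_k)$, and stays there. Hence $u(t_0)$ is supported on $S$. For $i\in S$,

$$
\hat g_i(x^k)/r_k=(J(x^*)u^k)_i+O(r_k).
$$

Lemma 2(a), applied to $u(t_0)$, now gives (5).

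Suppose that $\sigma u_i(t_0)<0$. After shrinking $h$, player $i$ loses throughout $I$ for all large $k$. Then $m^k(T)\ge2hc\,\kappa^{(k)}$, contradicting Lemma 1. So $u_i(t_0)=0$. Since $\ell_i\ge1$, (5) also shows that $\sigma u_i$ is strictly increasing on $I$. Therefore $t_0$ is an isolated zero of $u_i$.

A function has at most countably many isolated zeros. It follows that $u(t)=0$ for all but countably many $t\in(0,T)$. For any such $t$, Lemma 1 gives $|u^k(T)|\le e^{LT}|u^k(t)|\to0$. ∎

**Proof of Theorem 2.** Choose $T$ with $e^{(L+\gamma)T}=2$. By Lemmas 2 and 3, for all large $\kappa$ every solution satisfies $|z(T)|\le e^{-\gamma T}|z(0)|$. Write $t=pT+t'$ with $p$ an integer and $0\le t'<T$. Iterating and using Lemma 1,

$$
|z(t)|\le e^{Lt'}e^{-\gamma pT}|z(0)|\le2e^{-\gamma t}|z(0)|.\qquad∎
$$

### 4.4 The Local Condition is Necessary

**Proof of Theorem 3.** The preceding proof, using the case $r_k\to0$ of Lemma 3, shows that statement 1 implies statement 2. Rescaling payoffs multiplies the rows of $M$ by positive constants. This preserves statement 1 and regularity, so statement 1 also implies statement 3.

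Now suppose that $\det(-M_{AA})<0$ for some $A\subseteq S$. By the expansion in (2), $\det(D-M)$ is negative if the $d_i$ are taken large outside $A$ and then small on $A$. It is positive if all the $d_i$ are large. Hence $Mv=Dv$ for some positive diagonal $D$ and some $v$ with $|v|=1$.

Extend $v$ by zero outside $S$, let $B$ be its support, and start a solution at $z(0)=\varepsilon v$. For small $\varepsilon$, all players in $B$ are initially winning. The players outside $S$ do not move while the solution is near $x^*$.

*Statement 2 fails.* As long as $t\le1$ and the players in $B$ keep winning, they move at speed $O(\varepsilon)$. The other coordinates are $O(\varepsilon t)$ by Lemma 1. So for $i\in B$,

$$
z_i=\varepsilon v_i+O(\varepsilon t),\qquad g_i=\varepsilon d_iv_i+O(\varepsilon t+\varepsilon^2),
$$

with constants independent of $\kappa$. These players therefore keep winning up to a time $h>0$ that is independent of $\kappa$ and of small $\varepsilon$. Then $|z(h)|\ge|z(0)|$, which violates (4) when $\gamma h>\log2$.

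*Statement 3 fails.* Divide $V_i$ by $d_i$ for $i\in S$, so that now $Mv=v$. Fix $\kappa$ and $T$, and put $y=z-\varepsilon e^tv$. As long as $t\le T$ and the players in $B$ keep winning,

$$
\dot y_i=\ell_i\big((My)_i+O(\varepsilon^2)\big)\qquad(i\in S),
$$

because $\ell_i=1$ on $B$ and $v_i=0$ off $B$. Grönwall's inequality gives $y=O(\varepsilon^2)$. For small $\varepsilon$, the players in $B$ thus keep winning on all of $[0,T]$, and $|z(T)|/|z(0)|\to e^T$ as $\varepsilon\to0$. Since $T$ is arbitrary, $x^*$ is not exponentially stable. ∎

## 5. Analysis of Cyclic Games

Theorem 2 does not say how large the ratio must be. We now answer this for a single feedback loop. A *cyclic game* has an interior equilibrium $x^*$ and gradients

$$
g_i=a_i(x_{i-1}-x^*_{i-1}),\qquad a_1a_2\cdots a_n<0,
$$

with indices modulo $n$. Each player wants either to match or to mismatch its predecessor, and an odd number want to mismatch. Matching pennies and Jordan's game are examples. Cyclic games satisfy the hypotheses of Theorem 2, and by Lemma 2(b) their equilibrium is unique. Put

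$$
\theta=\pi/n,\qquad \kappa_n=\exp(\pi\cot\theta).
$$

Thus $\kappa_2=1$, $\kappa_3\approx6.13$, $\kappa_4=e^\pi\approx23.14$, and $\kappa_n/e^n\to1$.

**Theorem 4.** *In an $n$-player cyclic game:*

*(a) If $\kappa>\kappa_n$, the equilibrium is exponentially stable.*

*(b) If $\kappa\le\kappa_n$, no solution that starts with all $z_i\ne0$ and exactly one loser converges to the equilibrium.*

*(c) If $n=3$ and $\kappa>\kappa_3$, every solution converges to the equilibrium.*

**Theorem 5.** *For every $\kappa\ge1$ there is a four-player cyclic game in which WoLF-IGA has a nonconstant periodic orbit that is reached from a nonempty open set of initial profiles.*

Multiplying each $z_i$ by a nonzero constant does not change who is moving away from equilibrium. By doing so and rescaling time, we bring the dynamics to the form

$$
\dot z_i=\ell_iz_{i-1},\qquad z_{i+n}=-z_i,
\tag{6}
$$

projected onto a box with the origin in its interior. Every such box arises from some cyclic game. Player $i$ wins when $z_iz_{i-1}>0$, so the number of losers is odd whenever no coordinate vanishes. A nonzero solution never reaches zero, because $|\dot z|\le\kappa|z|$.

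### 5.1 Above the Threshold

The key observation is that, after a change of scale, WoLF-IGA is ordinary IGA with each coordinate divided by $\kappa$ whenever it crosses zero.

**Lemma 4.** *If $\kappa>\kappa_n$, there are $C,\gamma>0$ such that every solution of (6) without projection satisfies $|z(t)|\le Ce^{-\gamma t}|z(0)|$.*

**Proof.** Constants below depend only on $n$ and $\kappa$. Take a nonzero solution.

*Step 1: counting losers.* We use the sign-counting argument of Mallet-Paret and Smith (1990). Suppose that at time $t_0$ we have $z_{j+1}=\dots=z_{j+m}=0$, while $z_j$ and $z_{j+m+1}$ are nonzero. By successive integration, $z_{j+p}(t)$ has the sign of $z_j(t_0)(t-t_0)^p$ near $t_0$, for $1\le p\le m$. So the times at which a coordinate vanishes are isolated.

At $t_0$, players $j+1,\dots,j+m$ change from losing to winning. Player $j+m+1$ changes status exactly when $m$ is odd. The number of losers therefore never increases. It stays the same only if every such block has $m=1$ and player $j+2$ changes from winning to losing.

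Time thus splits into at most $n$ intervals with a constant number of losers, apart from isolated instants. It suffices to prove the bound within one of them. By continuity, we may start at an instant, called $0$, at which no coordinate vanishes.

*Step 2: changing scale.* Let $N_i(t)$ count the zeros of $z_i$ in $(0,t)$. By Step 1,

$$
\ell_i(t)=\ell_i(0)\,\kappa^{N_{i-1}(t)-N_i(t)}.
$$

In particular, neighboring counts differ by at most one. Let $s\in[1,\kappa]$ be the geometric mean of the $\ell_i(0)$. Put $c_0=1$ and $c_i=c_{i-1}s/\ell_i(0)$, so that $c_n=1$. The functions $w_i=c_i\kappa^{N_i}z_i$ are continuous, and in the time $\tau=st$ they satisfy

$$
w_i'=w_{i-1},\qquad w_0=-w_n.
\tag{7}
$$

Moreover, $|z|$ is within constant factors of $\kappa^{-N_1}|w|$.

*Step 3: comparing growth with crossings.* The matrix of (7) is orthogonal, with eigenvalues $\exp(\pm\sqrt{-1}\,k\theta)$ for odd $k\le n$. Split $w$ into the corresponding real components. Component $k$ has Euclidean norm $R_k(\tau)=R_k(0)e^{\tau\cos k\theta}$. For $k<n$, each of its coordinates has the form

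$$
\sqrt{2/n}\;R_k(\tau)\sin(\tau\sin k\theta+\text{const}).
$$

Say that $k$ *dominates* when $R_k\ge n^2R_{k'}$ for all $k'\ne k$. For nonzero components, the functions $\log R_k$ are affine with distinct slopes. So each $k$ dominates on a single interval, possibly empty, and the remaining times have bounded total length. During those remaining times $|z|$ grows by a bounded factor.

Consider an interval of length $\Delta$ on which $k$ dominates. There $|w|$ grows by a factor of at most $Ce^{\Delta\cos k\theta}$. If $k<n$, each $w_i$ has the sign of its dominant term whenever the sine above equals $\pm1$. Hence each $w_i$ has at least $\Delta\sin(k\theta)/\pi-2$ zeros. This bound is trivial for $k=n$. So $|z|$ is multiplied by at most

$$
C\exp\Big[\Delta\Big(\cos k\theta-\frac{\log\kappa}{\pi}\sin k\theta\Big)\Big].
$$

The coefficient of $\Delta$ is $-1$ for $k=n$. For $k<n$ it is negative because $\cot k\theta\le\cot\theta<(\log\kappa)/\pi$. Multiplying these boundedly many estimates proves the lemma. ∎

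Solutions that start near enough to the origin therefore never meet the boundary. This proves Theorem 4(a).

### 5.2 At or Below the Threshold

Suppose that no coordinate vanishes and exactly one player is losing. After shifting the indices in (6), we have $z_1,\dots,z_n>0$. Player 1 loses, and $z_1$ falls to zero in finite time. Meanwhile each other coordinate increases, stopping if it reaches its upper bound, which we call its *cap*. We call this period a *phase*.

At the end of a phase we shift the indices by one, and the next phase starts from $(z_2,\dots,z_n,0)$. The motion is uniquely determined. Phases cannot accumulate in finite time, since all coordinates would vanish in the limit.

Within a phase, put $s=\kappa^{1/n}$, $w_j=s^jz_j$, and $\tau=st$. Then $w$ obeys (7), except for coordinates held at their caps. At a change of phase, $(0,w_2,\dots,w_n)$ is replaced by $(w_2,\dots,w_n,0)/s$.

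Let $\omega=\exp(\sqrt{-1}\,\theta)$. For nonzero $w\ge0$ define

$$
\zeta=\sum_{j=1}^nw_j\omega^j,\qquad \varphi=\arg\zeta\in[\theta,\pi],\qquad H(w)=|\zeta|\,e^{-\varphi\cot\theta},
$$

where $|\zeta|$ is the complex modulus. The function $H$ is continuous, positive, and homogeneous of degree one. It is therefore within constant factors of $|w|$. Put $\rho=e^{\theta\cot\theta}=\kappa_n^{1/n}$.

**Lemma 5.** *Along (7), $H$ is constant and $\varphi'=\sin\theta$. Also,*

$$
H(w_2,\dots,w_n,0)=\rho\,H(0,w_2,\dots,w_n),
$$

*and $H$ is nondecreasing in its first two arguments.*

**Proof.** Since $\omega^n=-1$, equation (7) gives $\zeta'=\omega\zeta$. Thus $(\log|\zeta|)'=\cos\theta$ and $\varphi'=\sin\theta$. The shift divides $\zeta$ by $\omega$, which lowers $\varphi$ by $\theta$. Finally,

$$
\frac{\partial\log H}{\partial w_j}=\frac{\sin(\varphi-(j-1)\theta)}{|\zeta|\sin\theta},
$$

which is nonnegative for $j=1,2$. ∎

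A solution with one loser that converged to the origin would eventually avoid the caps. From then on, $H$ would be constant within phases and multiplied by $\rho/s$ between them. If $\kappa\le\kappa_n$, then $\rho/s\ge1$, which contradicts convergence. This proves Theorem 4(b).

### 5.3 Three Players and the Boundary

For $n=3$, a full phase starts at $w=(a,b,0)$ and ends at some $(0,a^+,b^+)$. Define

$$
U(a,b)=H(a,b,0),\qquad F(a,b)=U\big(b,\sqrt{2ab}\big)/\rho.
$$

By Lemma 5, $U$ is nondecreasing in both arguments. So $F$ is a nondecreasing function of $b$ and the product $ab$. Give the phase the value $P=F(a,b)$ if $w_2$ starts at its cap, and $P=U(a,b)$ otherwise.

**Lemma 6.** *The value $P^+$ of the next phase satisfies $P^+\le(\rho/s)P$.*

**Proof.** Holding $w_2$ at its cap changes $H'$ by $-w_1\,\partial H/\partial w_2\le0$. So if $w_3$ is never held, Lemma 5 gives

$$
U(a^+,b^+)\le\rho\,U(a,b),
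\tag{8}
$$

with equality if neither coordinate is held.

In a phase with no caps, $w_2\ge b$ and $(w_3^2)'=2w_2w_3\ge-2bw_1'$. Hence $a^+\ge b$ and $b^+\ge\sqrt{2ab}$. Equality in (8) then shows that $F\le U$ everywhere. There are now three cases.

*Case 1: $w_2$ starts at its cap.* Then $a^+=b$ and $(w_3^2)'\le-2bw_1'$, so $b^+\le\sqrt{2ab}$. Therefore $sP^+\le U(a^+,b^+)\le\rho F(a,b)=\rho P$.

*Case 2: $w_2$ starts below its cap and $w_3$ ends below its cap.* The claim is (8).

*Case 3: $w_2$ starts below its cap $\beta$, and $w_3$ reaches its cap $c$ at the state $(p,q,c)$.* Then

$$
b^+=c,\qquad a^+=\min\{\beta,\ q+p^2/(2c)\}.
$$

Continue instead from $(p,q,c)$ with the cap on $w_3$ removed, ending at $(0,\tilde a,\tilde b)$. We have $\tilde b\ge c$, and we claim that $\tilde a\tilde b\ge a^+c$. This is immediate if $\tilde a=\beta$. Otherwise the continuation obeys (7), along which

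$$
(w_1^2+2w_2w_3)'=2w_2^2\ge0.
$$

Hence $2\tilde a\tilde b\ge p^2+2qc\ge2a^+c$. Applying (8) to the modified phase,

$$
sP^+=F(a^+,c)\le F(\tilde a,\tilde b)\le U(\tilde a,\tilde b)\le\rho\,U(a,b)=\rho P.\qquad∎
$$

**Proof of Theorem 4(c).** Take a nonzero solution. If all three players lose forever with nonzero coordinates, then $\frac d{dt}|z|=-\kappa|z|$ and the solution converges. If a coordinate ever vanishes, Step 1 of Lemma 4 applies, because zero lies in the interior of that coordinate's range. Just afterward all coordinates are nonzero and someone is winning, so there is exactly one loser.

It remains to treat solutions that proceed in phases. Since $s>\rho$, Lemma 6 gives $P\to0$. When $w_2$ starts at a cap $b$, we have $P\ge U(b,0)/\rho$, which is bounded away from zero. So eventually $P=U(a,b)$, and the starting points of the phases tend to the origin. Part (a) completes the proof. ∎

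### 5.4 Four Players and the Boundary

With four players, a cap can amplify an oscillation. A player held close to its equilibrium strategy gives its successor a tiny gradient. The successor then loses for a long time, and the remaining players drift far away.

**Proof of Theorem 5.** Take $z_1,z_2,z_3\in[-1,1]$ and $z_4\in[-1,\varepsilon]$ with $\varepsilon$ small. We keep the players' original labels. The symbol $\asymp$ denotes equality up to positive factors depending only on $\kappa$. Start at $(0,1,1,\varepsilon)$.

*Player 2 loses.* Players 3 and 4 stay at their caps, while $z_1=-\varepsilon t$ and $z_2=1-\kappa\varepsilon t^2/2$. The phase ends with $z_1=-a$, where $a=\sqrt{2\varepsilon/\kappa}$.

*Player 3 loses.* Player 4 stays at its cap. Restarting the clock,

$$
z_1=-a-\varepsilon t,\qquad z_2=-at-\frac{\varepsilon t^2}2,\qquad z_3=1-\kappa\Big(\frac{at^2}2+\frac{\varepsilon t^3}6\Big).
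$$

The phase ends at $t\asymp\varepsilon^{-1/4}$, with $|z|\asymp\varepsilon^{1/4}$.

*Players 4, 1, 2, 3, 4 lose in turn.* During these five phases $z_4$ is decreasing or nonpositive, so the cap $\varepsilon$ has no effect. By Lemma 5, $|z|\asymp\varepsilon^{1/4}$ as long as no other cap is reached. For small $\varepsilon$, none is therefore reached. At the end, $z_4=0$ and $z_1,z_2,z_3>0$.

We claim that at this point $z_1\ge c\,\varepsilon^{1/4}$, with $c>0$ depending only on $\kappa$. Throughout the last three of the five phases, $z_1$ increases from zero. At their start $\varphi\le3\theta$, and at their end $\varphi\ge2\theta$. In between, $\varphi$ grows at rate $\sin\theta$ and drops twice by $\theta$. Their total length in the time $\tau$ is therefore at least $\theta/\sin\theta\ge1$, and one of them lasts at least $1/3$.

Any one coordinate of a solution of (7) determines the others by differentiation. Its maximum absolute value over $[0,1/3]$ is therefore a norm of the initial state. Equivalence of norms on $\mathbb R^4$ now gives the claim.

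*Player 1 loses.* Let $A\ge c\,\varepsilon^{1/4}$ be the initial value of $z_1$. Since $z_4\le\varepsilon$, we have $z_1\ge A/2$ for a time at least $A/(2\kappa\varepsilon)$. For small $\varepsilon$ this exceeds $2/A+2$. Player 2 reaches its cap within time $2/A$. Player 3 needs at most one more unit of time, and player 4 at most another. So the phase ends exactly at $(0,1,1,\varepsilon)$, and the orbit is periodic.

The argument for the last phase also applies to every initial point with $z_1>1/2$ and $z_2,z_3,z_4>0$. All of these points therefore reach the orbit. ∎

## 6. Discussion

### 6.1 Is a Unique Equilibrium Enough?

It is not. Take $x^*=(\frac12,\frac12,\frac12)$ and

$$
g_1=7z_2-12z_3,\qquad g_2=z_1,\qquad g_3=z_2/2.
$$

At an equilibrium, $z_2>0$ would force $z_3=\frac12$, then $z_1=-\frac12$, and then $z_2=-\frac12$. The case $z_2<0$ is symmetric. So $z_2=0$, which forces $z_1=0$ and then $z_3=0$. The equilibrium is unique and regular.

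Yet $z=\varepsilon e^t(2,2,1)$ solves (1) for every $\kappa$ until it meets the boundary. All three players win as they leave the equilibrium, so the fast rate is never used.

### 6.2 Choosing the Ratio

As $\kappa\to\infty$, a WoLF learner resembles the reset integrator of Clegg (1958), which returns to its reference value when its input changes sign. Here the reference is the player's own equilibrium strategy, which it must know, as in the original algorithm. That strategy depends on the other players' payoffs. Our results therefore do not conflict with the impossibility theorem of Hart and Mas-Colell (2003) for uncoupled dynamics.

Theorem 5 shows that the ratio needed for global convergence in Theorem 2 cannot be bounded in terms of $n$ alone. We leave the corresponding local question open. Among $P_0$-matrices, a single negative loop attains the extreme eigenvalue angle allowed by Kellogg's (1972) theorem. It is therefore natural to ask whether $\kappa>\kappa_n$ stabilizes every regular equilibrium that satisfies the conditions of Theorem 3.

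## 7. Conclusion

With two players and two actions, any speed advantage for the loser makes gradient ascent converge. With more players, both the feedback structure and the size of the advantage matter. In two-action $P_0$ games with a regular equilibrium, a large ratio gives global convergence at any desired exponential rate. The local form of the condition is necessary for exponential stability under all payoff units. In a single loop of $n$ players, local exponential stability requires exactly that the ratio exceed $\exp(\pi\cot(\pi/n))$, so each additional player asymptotically costs a factor of $e$.
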